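# A SHORT PROOF OF GLOBAL CONVERGENCE FOR EXPERT-REGULARIZED POLICY GRADIENT IN ZERO-SUM CONVEX MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main theorem of Anonymous (2026): alternating softmax policy gradient with KL anchoring reaches a regularized Nash equilibrium of a two-player zero-sum convex Markov game. We recover the stated step sizes, iteration count, batch size and horizon, with a larger curvature modulus. The existing proof uses a nonsmooth chain rule, spectral bounds on Jacobians, a conversion between two Łojasiewicz inequalities, and an external min–max convergence theorem. Two observations replace them. First, the ratio of two occupancy measures is a feasible direction in logit space. Second, the square root of a player's best-response gap is Lipschitz in the opponent's logits. Convergence then follows by adding three inequalities.

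## 1 INTRODUCTION

Self-play agents are often kept close to expert behavior by a KL penalty, as in piKL (Jacob et al., 2022). Anonymous (2026), hereafter *the source*, studies an alternating softmax version of this method in convex Markov games (cMGs). Its main result, Theorem 9, states that the method reaches an $\epsilon$-regularized Nash equilibrium in $O(\ell^3\alpha^{-3}\log(1/\epsilon))$ iterations, with $O(\ell^2\alpha^{-3}\epsilon^{-1})$ trajectories per iteration. Here $\ell$ measures smoothness and $\alpha$ measures curvature.

That proof has two stages. The first transports strong convexity from occupancies to logits and turns it into a proximal Polyak–Łojasiewicz (pPŁ) condition. The second invokes Theorem D.8 of Kalogiannis et al. (2025), which contains the whole analysis of the dynamics. We ask: *can both stages be replaced by direct calculations?*

**Scope of the guarantees.** We prove Theorem 9 of the source, with guarantees in expectation over the sampling. Two points need to be made precise.

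- *Convexity.* Each player's loss is convex in its own occupancy when the opponent's **policy** is fixed. The source uses this property in its Lemma 14. If one fixes the opponent's occupancy instead, the theorem is false (Appendix D).
- *The output.* The source's proof bounds a potential at the last iterate, and this potential is not the Nash gap. With the stated budgets, we prove that bound and also bound the Nash gap at a randomly stopped iterate. An additional argument bounds the Nash gap at every late iterate. It stays within the stated batch size when the regularization weight $\tau$ and logit radius $R$ satisfy $\tau=\Omega(e^{-2R})$, which covers the source's Remark 2 and Corollary 10. For smaller $\tau$, this additional result needs a larger batch.

### 1.1 Contributions

- *An elementary proof.* Theorem 6 follows from five short lemmas, all proved here. Beyond calculus and basic convexity, we use only Pinsker's inequality.
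- *A larger modulus.* The admissible $\alpha$ exceeds the source's by a factor of $808|\mathcal S|(|\mathcal A|+|\mathcal B|)^2/(\varrho_{\min}(1-\gamma)^5)$.
- *The Nash gap of the last iterate.* Theorem 7, which the main proof does not need, controls both players' incentives to deviate. For fixed $\tau$, it lowers the trajectory count against unrestricted deviations from $\widetilde O(\epsilon^{-13})$ to $\widetilde O(\epsilon^{-11})$.

**New technical ingredients.** Table 1 lists the replacements. The proof never differentiates the max function $\Phi$, does not track the movement of best responses, and does not assume that an equilibrium exists.

| Step | Existing route | This paper |
|---|---|---|
| Occupancies to logits | Lipschitz bounds on the occupancy map and its inverse, Jacobian spectra, nonsmooth chain rule | One explicit direction (Lemma 2) |
| Progress of one player | Kurdyka–Łojasiewicz to pPŁ through Moreau envelopes | Comparison with that direction (Lemma 3) |
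| Coupling the players | External theorem for two-sided pPŁ games | A square-root estimate and a weighted sum (Lemmas 4 and 5) |

Table 1: The two proofs compared.

### 1.2 Related Work

Our potential is that of Yang et al. (2020), who analyze unconstrained two-sided PŁ problems through the smoothness of $\Phi$. Zeng et al. (2022) use it for regularized Markov games, and Kalogiannis et al. (2025) for constrained problems. Kalogiannis & Farina (2025) treat constrained logits in extensive-form games. Tapia-Riera et al. (2026) shorten the deterministic nonconvex–strongly-concave analysis, but retain Lipschitz best responses and smoothness of $\Phi$. Rankawat et al. (2026) design a different algorithm for unconstrained deterministic PŁ games.

Several other ideas are borrowed. Interpolating occupancies is the hidden-convexity method of Zhang et al. (2020) and Fatkhullin et al. (2023). The entropy identity in Lemma 2 is due to Neu et al. (2017), and the source observes that the opponent's KL term is linear. Lemma 3 adapts the proximal-gradient argument of Karimi et al. (2016). Pairing quadratic growth with a mixed difference, as in Lemma 4, is standard in perturbation analysis (Bonnans & Shapiro, 2000). Growth in a policy metric, used for Theorem 7, appears in Zeng et al. (2022). Random stopping follows Ghadimi & Lan (2013).

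## 2 PRELIMINARIES

**Notation.** Norms are Euclidean. Logarithms, square roots and quotients of vectors are entrywise. We write $\pi_s=\pi(\cdot\mid s)$.

### 2.1 Convex Markov Games

The game has finite sets $\mathcal S,\mathcal A,\mathcal B$ of states and actions, a kernel $\mathbb P$, a discount $\gamma\in[0,1)$ and an initial law $\varrho$. Stationary policies $(\pi_1,\pi_2)$ induce the occupancies

$$d_s=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr(s_h=s),\qquad \mu_{s,a}=d_s\pi_1(a\mid s),\qquad \nu_{s,b}=d_s\pi_2(b\mid s).$$

Fix $\pi_2$. A nonnegative vector $\mu$, with $d_s=\sum_a\mu_{s,a}$, is an occupancy exactly when

$$d_{s'}=(1-\gamma)\varrho(s')+\gamma\sum_{s,a,b}\mu_{s,a}\,\pi_2(b\mid s)\,\mathbb P(s'\mid s,a,b)\quad\text{for all }s'. \tag{1}$$

Indeed, for the policy $\pi_1(a\mid s)\propto\mu_{s,a}$ this reads $d=(1-\gamma)\varrho+\gamma\mathbf P_\pi^\top d$, which has a unique solution. Since (1) is affine in $\mu$, the occupancies form a convex set.

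**Definition 1 (Zero-sum cMG).** Player 1 minimizes, and player 2 maximizes, $U(\pi_1,\pi_2)=F(\mu,\nu)$. For each fixed $\pi_2$, $U$ is a convex function of $\mu$. For each fixed $\pi_1$, it is a concave function of $\nu$.

**Assumption 1.** We have $\varrho_{\min}=\min_s\varrho(s)>0$, and the references $\pi_{1,\rm ref},\pi_{2,\rm ref}$ have full support. Put $B_{\rm ref}=\sum_{i=1}^2\max_{s,a}\log(1/\pi_{i,\rm ref}(a\mid s))$.

**Assumption 2.** On a convex set containing all occupancy pairs, $\|\nabla F\|\le L_F$ and $\nabla F$ is Lipschitz.

**Policy Parametrization.** The policies are $\pi^\chi(a\mid s)\propto e^{\chi_{s,a}}$ and $\pi^\psi(b\mid s)\propto e^{\psi_{s,b}}$. The logits lie in

$$X_R=\Big\{\chi:\ \textstyle\sum_a\chi_{s,a}=0,\ \ |\chi_{s,a}-\chi_{s,a'}|\le2R\ \text{ for all }s,a,a'\Big\}$$

and in the analogous set $\Psi_R$. Define

$$n=\max\{|\mathcal A|,|\mathcal B|\},\qquad p=\frac1{1+(n-1)e^{2R}},\qquad d_{\min}=(1-\gamma)\varrho_{\min},\qquad m=p\,d_{\min}.$$

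Action probabilities are at least $p$, and $d_s\ge d_{\min}$ by (1). Thus every entry of $\mu$ and $\nu$ lies in $[m,1]$. Throughout, $\alpha$ is any number with

$$0<\alpha\le\tau m^2.$$

The source's modulus qualifies, because it equals

$$\alpha_\tau=\tau m^2\cdot\frac{\varrho_{\min}(1-\gamma)^5}{808\,|\mathcal S|(|\mathcal A|+|\mathcal B|)^2}.$$

**Solution Concept.** For $\tau>0$, the regularized utility (the source's $U^\tau$) is

$$f(\chi,\psi)=U(\pi^\chi,\pi^\psi)+\tau\sum_sd_s\big[\mathrm{KL}(\pi^\chi_s\|\pi_{1,{\rm ref},s})-\mathrm{KL}(\pi^\psi_s\|\pi_{2,{\rm ref},s})\big].$$

Let $\Phi(\chi)=\max_{\psi\in\Psi_R}f(\chi,\psi)$ and $\Phi^\star=\min_{X_R}\Phi$. The two best-response gaps are

$$G_1(\chi,\psi)=f(\chi,\psi)-\min_{\chi'\in X_R}f(\chi',\psi),\qquad G_2(\chi,\psi)=\Phi(\chi)-f(\chi,\psi).$$

**Definition 2 ($\epsilon$-RNE).** A profile is an $\epsilon$-regularized Nash equilibrium if $G_1\le\epsilon$ and $G_2\le\epsilon$. It suffices that the *Nash gap* $G=G_1+G_2$ be at most $\epsilon$.

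Replacing $f$ by $-f$ exchanges the players, so Lemmas 1–4 apply to both.

### 2.2 Policy Gradient Estimators

Fix $\psi$ and write $\pi=\pi^\chi$. Then $\nu$, the reference term and the opponent's KL term are all linear in $\mu$. Hence

$$f(\chi,\psi)=C(\mu)+\tau\mathcal H(\mu),\qquad \mathcal H(\mu)=\sum_{s,a}\mu_{s,a}\log\frac{\mu_{s,a}}{d_s},\qquad\nabla\mathcal H(\mu)=\log\pi, \tag{2}$$

where $C$ is $U$ plus a linear function, and is therefore convex on the occupancies.

As in the source, an oracle supplies the pseudo-reward $z=\nabla C(\mu)+\tau\log\pi$. The REINFORCE estimator $\hat\nabla_\chi f$ (Williams, 1992) averages $M$ independent copies of $\sum_{h<H}Y_h$, where

$$Y_h=(1-\gamma)\gamma^h\,z_{s_h,a_h}\sum_{j=0}^h\nabla_\chi\log\pi(a_j\mid s_j).$$

The factor $1-\gamma$ matches the normalization of $\mu$.

**Lemma 1 (Estimation error).** *Let $\sigma=\sqrt2\,\big(2L_F+\tau(B_{\rm ref}+\sqrt n)\big)/(1-\gamma)$. If $H\ge\log(4M)/(1-\gamma)$, then $\mathbb E\|\hat\nabla_\chi f-\nabla_\chi f\|^2\le2\sigma^2/M$.*

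### 2.3 Continuity of the Regularized Utility

Let $\ell\ge\tau$ be a Lipschitz constant of $\nabla f$ on $X_R\times\Psi_R$. This is the role of $\ell_U$ in the source, whose smoothness bound for the regularizer alone already exceeds $\tau$.

For a fixed game and references, one can take $\ell=O(1+\tau)$ uniformly in $R$. Indeed, $d=(1-\gamma)(\mathbf I-\gamma\mathbf P_\pi^\top)^{-1}\varrho$ is smooth on the compact set of policy pairs, so $d$ and $U$ have bounded Lipschitz gradients there. The first two logit derivatives of softmax and of the statewise KL terms are bounded, being polynomials in the bounded quantities $\pi(a\mid s)$ and $\pi(a\mid s)\log\pi(a\mid s)$.

## 3 INSIGHTS ON DISCOUNTED KL REGULARIZATION

The function $f(\cdot,\psi)$ need not be convex. It nevertheless satisfies the strong-convexity inequality once $\chi'-\chi$ is replaced by the centered occupancy ratio $\mu'/\mu$.

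**Lemma 2 (A feasible direction).** *Fix $\psi$. Let $\chi,\chi'\in X_R$ have policies $\pi,\pi'$, and let $D=\sum_sd'_s\,\mathrm{KL}(\pi'_s\|\pi_s)$, where $d'$ is the state occupancy of $(\chi',\psi)$. There is a vector $v$ such that*

1. *$f(\chi',\psi)\ge f(\chi,\psi)+\langle\nabla_\chi f(\chi,\psi),v\rangle+\tau D$;*
2. *$\chi+tv\in X_R$ for $0\le t\le m$;*
3. *$\tau D\ge\frac\alpha2\max\{\|v\|^2,\|\chi'-\chi\|^2\}$.*

Comparing a projected step with a move along $v$ shows that it removes a fixed fraction of the player's gap.

**Lemma 3 (One step).** *Let $0<\eta\le1/\ell$, let $e$ be any vector, and put $\chi^+=\Pi_{X_R}[\chi-\eta(\nabla_\chi f(\chi,\psi)+e)]$. Then*

$$f(\chi^+,\psi)\le f(\chi,\psi)-\eta\alpha\,G_1(\chi,\psi)-\frac{1-\eta\ell}{2\eta}\|\chi^+-\chi\|^2+\frac\eta2\|e\|^2.$$

The next lemma limits the effect of that step on the opponent's gap.

**Lemma 4 (Square root of the gap).** *For every $\psi$, the map $\chi\mapsto\sqrt{G_2(\chi,\psi)}$ is Lipschitz with constant $\ell\sqrt{2/\alpha}$.*

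## 4 COMPUTING AN EXPERT-REGULARIZED EQUILIBRIUM

The algorithm starts anywhere in $X_R\times\Psi_R$ and draws fresh trajectories for each update:

$$\chi_{t+1}=\Pi_{X_R}\big[\chi_t-\eta_1\hat\nabla_\chi f(\chi_t,\psi_t)\big],\qquad\psi_{t+1}=\Pi_{\Psi_R}\big[\psi_t+\eta_2\hat\nabla_\psi f(\chi_{t+1},\psi_t)\big]. \tag{Alt-piKL}$$

A subscript $t$ on a function denotes its value at $(\chi_t,\psi_t)$. For $0<\theta\le1$, define

$$V^\theta=(\Phi-\Phi^\star)+\theta G_2=(f-\Phi^\star)+(1+\theta)G_2.$$

The main theorem needs only $V:=V^1$. Its maximum $\bar V$ is at most $4L_F+2\tau B_{\rm ref}$.

We work with the second expression for $V^\theta$. In that form, player 1 descends on $f$ itself and $G_2$ is a perturbation. Since $\min_{\chi'}f(\chi',\psi)\le\Phi^\star$, we have

$$0\le V^\theta\le G_1+2G_2. \tag{3}$$

**Lemma 5 (Drift).** *Let $k$ be a Lipschitz constant of $\sqrt{G_2}$ in $\chi$. Suppose that the gradient errors have mean square at most $\zeta^2$, that $\eta_2\le1/\ell$, and that $\eta_1\le\theta\eta_2\min\{1/4,\ \alpha/(32k^2)\}$. Then, with $N=\eta_2\zeta^2/(\eta_1\alpha)$,*

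$$\mathbb EV^\theta_{t+1}\le\mathbb E\big[V^\theta_t-\eta_1\alpha\,G_{1,t}-\tfrac12\theta\eta_2\alpha\,G_{2,t}\big]+\theta\eta_2\zeta^2, \tag{4}$$

$$\mathbb EV^\theta_t\le e^{-\eta_1\alpha t}\,\bar V+\theta N. \tag{5}$$

**Theorem 6 (Main theorem).** *Consider a zero-sum cMG under Assumptions 1 and 2, and let $\tau,R,\epsilon>0$. Run* (Alt-piKL) *with $\eta_1=\alpha^2/(64\ell^3)$ and $\eta_2=1/\ell$, and set*

$$T=\Big\lceil\frac{64\ell^3}{\alpha^3}\log\Big(3+\frac{3\bar V}\epsilon\Big)\Big\rceil,\qquad M=\Big\lceil\frac{384\,\sigma^2\ell^2}{\alpha^3\epsilon}\Big\rceil,\qquad H=\Big\lceil\frac{\log(4M)}{1-\gamma}\Big\rceil.$$

*(a) If the run stops at an independent time $\hat t$, uniform on $\{T,\dots,2T-1\}$, then its final iterate is an $\epsilon$-RNE in expectation: $\mathbb EG_{\hat t}\le\epsilon$. In particular, $\mathbb EG_t\le\epsilon$ for some deterministic $t<2T$.*

*(b) For every $t\ge T$,*

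$$\mathbb E\big[\Phi(\chi_t)-\Phi^\star\big]+\mathbb E\big[\Phi(\chi_t)-f(\chi_t,\psi_t)\big]\le\epsilon.$$

With $\alpha=\alpha_\tau$, part (a) is the source's Theorem 9, where $\sigma$ and $\bar V$ are absorbed into the order notation. Part (b) implies the last-iterate bound on $V^{1/10}$ given by the source's proof. By Markov's inequality, running with accuracy $\epsilon\delta$ returns an $\epsilon$-RNE with probability at least $1-\delta$.

**From the potential to the last Nash gap.** A potential of size $\epsilon$ does not by itself give an $\epsilon$-equilibrium. For example, $\frac\alpha2x^2+xy-\frac\alpha2y^2$ has $G_1=(1+\alpha^{-2})V$ on the line $y=x/\alpha$. In a cMG, the loss in this conversion is independent of $R$.

**Theorem 7 (Every late iterate).** *Keep the step sizes and the rule for $H$ from Theorem 6, and take $\ell\ge\max\{1,\tau\}$. There is a constant $c$, depending only on the game and the references, such that $\mathbb EG_t\le\epsilon$ whenever*

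$$t\ge c\,\frac{\ell^3}{\alpha^3}\log\Big(2+\frac{\tau+\tau^{-2}}\epsilon\Big)\qquad\text{and}\qquad M\ge c\,(1+\tau^{-2})\,p^2\,\frac{\sigma^2\ell^2}{\alpha^3\epsilon}.$$

**Remark 1 (Full policy simplices).** Let $n\ge2$, $\epsilon<1$, $\tau=O(1)$ and $e^{-2R}=\epsilon/n$. Mixing any deviation with the uniform policy at weight $\epsilon$ makes it representable by constrained logits. This costs the deviator $O(\epsilon)$, because $U$ and $d$ are Lipschitz and the statewise KL is convex and bounded.

Here $p=\Theta(\epsilon)$ and $\alpha_\tau=\Theta(\tau\epsilon^2)$. Theorem 7 therefore gives expected gap $O(\epsilon)$ against all stationary deviations, using $\widetilde O(\tau^{-3}\epsilon^{-6})$ iterations and $\widetilde O(\tau^{-8}\epsilon^{-11})$ trajectories. For $\tau=\Omega(\epsilon)$, this is within the source's $\widetilde O(\tau^{-6}\epsilon^{-13})$. Since $|f-U|\le\tau B_{\rm ref}$, taking $\tau=\Theta(\epsilon)$ recovers its unregularized bounds of $\widetilde O(\epsilon^{-9})$ iterations and $\widetilde O(\epsilon^{-19})$ trajectories.

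## 5 CONCLUSION

Alt-piKL converges because each projected step removes a fraction of the mover's gap, while the slow player changes the square root of the fast player's gap only slightly. Both facts come from one explicit direction in logit space. We leave open whether the factor $p^2/\tau^2$ in Theorem 7 can be removed when $\tau\ll p$.

## A PROPERTIES OF THE REGULARIZED UTILITY: PROOFS OF SECTIONS 2 AND 3

**Proof of Lemma 1.** The chain rule and the likelihood-ratio identity give $\nabla_\chi f=\sum_{h\ge0}\mathbb EY_h$.

The entries of $\nabla C$ are at most $2L_F+\tau B_{\rm ref}$ in absolute value, and $x\log^2x\le1$ on $(0,1]$. So $z_{s_h,a_h}$ has $L^2$ norm at most $2L_F+\tau(B_{\rm ref}+\sqrt n)$. Each softmax score has norm at most $\sqrt2$. Therefore

$$\|Y_h\|_{L^2}\le\sigma(1-\gamma)^2(h+1)\gamma^h.$$

These bounds sum to $\sigma$, so the estimator has variance at most $\sigma^2/M$. With $u=(1-\gamma)H$, their sum over $h\ge H$ is $\sigma\gamma^H(1+u)\le2\sigma e^{-u/2}\le\sigma/\sqrt M$. This bounds the bias. ∎

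**Proof of Lemma 2.** Let $\mathbf Q$ be the orthogonal projection that subtracts, at each state, the mean over actions. Let $\mu,\mu'$ be the occupancies of $\chi,\chi'$, and set

$$r=\mu'/\mu,\qquad v=\mathbf Qr.$$

*Item 1.* By (1), $\mu_t=\mu+t(\mu'-\mu)$ is an occupancy for $t\in[0,1]$. Its logits $\mathbf Q\log\mu_t$ start at $\chi$ with velocity $v$. Differentiating (2) at $t=0$ gives

$$\langle\nabla_\chi f(\chi,\psi),v\rangle=\langle\nabla C(\mu)+\tau\log\pi,\ \mu'-\mu\rangle.$$

Now use the convexity of $C$ and the identity

$$\mathcal H(\mu')-\mathcal H(\mu)-\langle\log\pi,\mu'-\mu\rangle=\langle\mu',\log\pi'-\log\pi\rangle=D.$$

*Item 2.* Fix $s,a,a'$, and put $\Delta=\chi_{s,a}-\chi_{s,a'}$ and $\Delta'=\chi'_{s,a}-\chi'_{s,a'}$. Then $\log r_{s,a}-\log r_{s,a'}=\Delta'-\Delta$. The entries of $r$ lie in $(0,1/m]$, so the mean value theorem gives

$$r_{s,a}-r_{s,a'}=\xi(\Delta'-\Delta)\quad\text{for some }\xi\in(0,1/m].$$

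The corresponding logit difference of $\chi+tv$ is $(1-t\xi)\Delta+t\xi\Delta'$. For $0\le t\le m$, this lies in $[-2R,2R]$. The vector $\chi+tv$ is also centered, so it belongs to $X_R$.

*Item 3.* Since $\mathbf Q$ removes statewise constants,

$$v=\mathbf Q\Big[\frac{d'_s\,(\pi'(a\mid s)-\pi(a\mid s))}{\mu_{s,a}}\Big]_{s,a},\qquad\chi'-\chi=\mathbf Q\,[\log\pi'-\log\pi].$$

In both brackets, the $(s,a)$ entry has absolute value at most $d'_s|\pi'(a\mid s)-\pi(a\mid s)|/m$. For the second bracket, this holds because $\log$ is $1/p$-Lipschitz on $[p,1]$ and $1/p\le d'_s/m$.

As $d'_s\le1$, both squared norms are at most $m^{-2}\sum_sd'_s\|\pi'_s-\pi_s\|^2$. Pinsker's inequality, $\|\pi'_s-\pi_s\|_1^2\le2\,\mathrm{KL}(\pi'_s\|\pi_s)$, bounds this by $2D/m^2\le2\tau D/\alpha$. ∎

**Proof of Lemma 3.** Write $g=\nabla_\chi f(\chi,\psi)$. The step $u=\chi^+-\chi$ minimizes the $1/\eta$-strongly convex function $w\mapsto\langle g+e,w\rangle+\|w\|^2/(2\eta)$ over $X_R-\chi$. Hence every $w\in X_R-\chi$ satisfies

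$$\begin{aligned}\langle g,u\rangle+\frac{\|u\|^2}{2\eta}&\le\langle g,w\rangle+\frac{\|w\|^2}{2\eta}+\langle e,w-u\rangle-\frac{\|w-u\|^2}{2\eta}\\&\le\langle g,w\rangle+\frac{\|w\|^2}{2\eta}+\frac\eta2\|e\|^2.\end{aligned}$$

Apply Lemma 2 with $\chi'$ a best response to $\psi$, and choose $w=\eta\alpha v$. This is feasible because $\eta\alpha\le\tau m^2/\ell\le m$. By items 1 and 3,

$$\langle g,w\rangle+\frac{\|w\|^2}{2\eta}=\eta\alpha\Big(\langle g,v\rangle+\frac\alpha2\|v\|^2\Big)\le-\eta\alpha\,G_1(\chi,\psi).$$

Combine these with the smoothness bound $f(\chi^+,\psi)\le f(\chi,\psi)+\langle g,u\rangle+\frac\ell2\|u\|^2$. ∎

**Proof of Lemma 4.** Let $\psi'$ be a best response to $\chi'$. Apply Lemma 2 for player 2, with base point $\psi'$ and target $\psi$. The linear term is nonnegative, because $v$ is a feasible direction at a minimizer of $-f(\chi',\cdot)$. Thus

$$G_2(\chi',\psi)\ \ge\ \tau\sum_sd_s(\chi',\psi)\,\mathrm{KL}(\pi^\psi_s\|\pi^{\psi'}_s)\ \ge\ \frac\alpha2\|\psi-\psi'\|^2. \tag{6}$$

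Define the mixed difference

$$\square f=f(\chi',\psi')-f(\chi',\psi)-f(\chi,\psi')+f(\chi,\psi).$$

Integrating $\nabla_\chi f(\cdot,\psi')-\nabla_\chi f(\cdot,\psi)$ from $\chi$ to $\chi'$ gives $|\square f|\le\ell\|\chi'-\chi\|\,\|\psi'-\psi\|$. Since $f(\chi,\psi')\le\Phi(\chi)$, it follows from (6) that

$$G_2(\chi',\psi)-G_2(\chi,\psi)\le\square f\le\ell\sqrt{2/\alpha}\;\|\chi'-\chi\|\sqrt{G_2(\chi',\psi)}.$$

If the left side is positive, divide by $\sqrt{G_2(\chi',\psi)}+\sqrt{G_2(\chi,\psi)}$. If it is negative, exchange $\chi$ and $\chi'$. ∎

## B CONVERGENCE IN cMGs: PROOFS OF SECTION 4

**Proof of Lemma 5.** Let $e_1,e_2$ be the gradient errors in round $t$. Put

$$u=\chi_{t+1}-\chi_t,\qquad G'=G_2(\chi_{t+1},\psi_t),\qquad\delta=\theta\eta_2\alpha/4\le\theta/4.$$

Apply, in turn, Lemma 3 for player 1, the Lipschitz bound on $\sqrt{G_2}$ with Young's inequality, and Lemma 3 for player 2:

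$$\begin{aligned}f(\chi_{t+1},\psi_t)&\le f_t-\eta_1\alpha\,G_{1,t}-\frac{\|u\|^2}{4\eta_1}+\frac{\eta_1}2\|e_1\|^2,\\G'&\le(1+\delta)\Big(G_{2,t}+\frac{k^2}\delta\|u\|^2\Big),\\G_{2,t+1}&\le(1-\eta_2\alpha)\,G'+\frac{\eta_2}2\|e_2\|^2.\end{aligned}$$

We have $V^\theta_{t+1}=f(\chi_{t+1},\psi_t)-\Phi^\star+G'+\theta G_{2,t+1}$. Add the three inequalities with weights $1$, $1+\theta-4\delta$ and $\theta$. Since $(1+\theta-4\delta)(1+\delta)\le1+\theta-2\delta\le2$, we obtain

$$V^\theta_{t+1}\le V^\theta_t-\eta_1\alpha\,G_{1,t}-2\delta\,G_{2,t}+\Big(\frac{2k^2}\delta-\frac1{4\eta_1}\Big)\|u\|^2+\frac{\eta_1}2\|e_1\|^2+\frac{\theta\eta_2}2\|e_2\|^2.$$

The step-size condition makes the coefficient of $\|u\|^2$ nonpositive. Taking expectations gives (4).

Finally, $2\delta\ge2\eta_1\alpha$, so (3) and (4) give $\mathbb EV^\theta_{t+1}\le(1-\eta_1\alpha)\,\mathbb EV^\theta_t+\theta\eta_2\zeta^2$. Iterating proves (5). ∎

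**Proof of Theorem 6.** By Lemmas 1 and 4, Lemma 5 applies with $\theta=1$, $k^2=2\ell^2/\alpha$ and $\zeta^2=2\sigma^2/M$. Then

$$N=\frac{128\,\sigma^2\ell^2}{\alpha^3M}\le\frac\epsilon3.$$

For $t\ge T$, (5) gives $\mathbb EV_t\le2\epsilon/3$, which proves (b).

Inequality (4) also gives $\eta_1\alpha\,\mathbb EG_t\le\mathbb EV_t-\mathbb EV_{t+1}+\eta_2\zeta^2$. Sum over $T\le t<2T$, and use $V\ge0$ and $\eta_1\alpha T\ge1$:

$$\mathbb EG_{\hat t}\le\frac{\mathbb EV_T}{\eta_1\alpha T}+N\le\epsilon.$$

This proves (a). ∎

## C THE NASH GAP OF THE LAST ITERATE

**Proof of Theorem 7.** Constants in $O(\cdot)$ depend only on the game and the references.

*Step 1: Lemma 4 in Hellinger distance.* Let $\mathsf h(\chi,\chi')=\|\sqrt{\pi^\chi}-\sqrt{\pi^{\chi'}}\|$, and likewise for player 2. Then

$$\tfrac12\|\pi^\chi-\pi^{\chi'}\|\le\mathsf h(\chi,\chi')\le\|\chi-\chi'\|.$$

The upper bound holds because the derivative of $\sqrt{\pi^\chi}$ in direction $u$ has squared norm $\frac14\sum_s\mathrm{Var}_{\pi_s}(u_s)$.

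Applying $-\log x\ge1-x$ to $x=\sqrt{\pi'/\pi}$ gives $\mathrm{KL}(\pi_s\|\pi'_s)\ge\|\sqrt{\pi_s}-\sqrt{\pi'_s}\|^2$. So, with $\beta=\tau d_{\min}$, (6) yields

$$G_2(\chi,\psi)\ge\beta\,\mathsf h(\psi,\bar\psi)^2\quad\text{for a best response }\bar\psi\text{ to }\chi. \tag{7}$$

We claim that $|\square f|\le\lambda\,\mathsf h(\chi,\chi')\,\mathsf h(\psi,\psi')$ with $\lambda=O(1+\tau)$. Such a bound holds for $U$ and $d_s$, whose gradients in the policies are Lipschitz. The function $\kappa(\chi)=\mathrm{KL}(\pi^\chi_s\|\pi_{1,{\rm ref},s})$ is bounded and $O(1)$-Lipschitz in $\mathsf h$, because $x^2\log x^2$ is Lipschitz on $[0,1]$. The identity

$$\square(d_s\kappa)=\kappa(\chi')\,\square d_s+[\kappa(\chi')-\kappa(\chi)]\,[d_s(\chi,\psi')-d_s(\chi,\psi)]$$

then handles player 1's KL term. Player 2's term is symmetric, which proves the claim.

Repeat the last step of the proof of Lemma 4, using this claim and (7). It shows that each $\sqrt{G_i}$ is $\lambda/\sqrt\beta$-Lipschitz in the opponent's variable with respect to $\mathsf h$, and hence also in Euclidean norm.

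*Step 2: the gap is at most $KV$.* Let $\chi^\star$ minimize $\Phi$, and let $\psi^\star$ be a best response to it. Then $V(\chi^\star,\psi^\star)=0$. Applying (4) to one exact step from this point gives $G_1(\chi^\star,\psi^\star)=0$. Consequently, for any $(\chi,\psi)$ with potential $V$,

$$G_1(\chi,\psi^\star)+G_2(\chi,\psi^\star)=\Phi(\chi)-\Phi^\star\le V.$$

Apply (7) to both $\psi$ and $\psi^\star$. The triangle inequality gives $\mathsf h(\psi,\psi^\star)\le2\sqrt{V/\beta}$. Step 1 then gives $\sqrt{G_1(\chi,\psi)}\le(1+2\lambda/\beta)\sqrt V$. Therefore

$$G\le KV,\qquad K=1+(1+2\lambda/\beta)^2=O(1+\tau^{-2}).$$

*Step 3: a smaller noise term.* Set $\theta=\min\{1,(1+\lambda^2/\ell^2)p^2\}=O(p^2)$. Lemma 5 applies with this $\theta$. The case $\theta=1$ was checked in Theorem 6. Otherwise, take $k^2=\lambda^2/\beta$ and note that

$$\frac{4\eta_1}{\eta_2}=\frac{\alpha^2}{16\ell^2}\le p^2\le\theta,\qquad\frac{32k^2\eta_1}{\eta_2\alpha}=\frac{\lambda^2\alpha}{2\beta\ell^2}\le\frac{\lambda^2p^2}{\ell^2}\le\theta.$$

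So (5) gives $\mathbb EV^\theta_t\le e^{-\eta_1\alpha t_0}\bar V+\theta N$ for all $t\ge t_0$.

Now use (4) for $V=V^1$, together with $G_2\ge V-V^\theta$. With $q=\eta_2\alpha/2\ge\eta_1\alpha$,

$$\mathbb EV_{t+1}\le(1-q)\,\mathbb EV_t+q\big(\mathbb EV^\theta_t+2\zeta^2/\alpha\big).$$

Here $2\zeta^2/\alpha=2N\eta_1/\eta_2\le\theta N$. Iterating from $t_0$ shows that, for every $t\ge2t_0$,

$$\mathbb EG_t\le K\,\mathbb EV_t\le2K\Big(e^{-\eta_1\alpha t_0}\,\bar V+\frac{128\,\theta\sigma^2\ell^2}{\alpha^3M}\Big).$$

Take $t_0=\lfloor t/2\rfloor$. Since $K\bar V=O(\tau+\tau^{-2})$ and $K\theta=O((1+\tau^{-2})p^2)$, the right side is at most $\epsilon$ for a large enough $c$. ∎

## D THE CONVEXITY HYPOTHESIS

It is not enough for $F(\mu,\nu)$ to be convex and concave in its two arguments separately, because player 1 also moves $\nu$.

Take two states $\pm$, a uniform $\varrho$ and $\gamma>0$. Player 1's action is the next state, and player 2 has a single action. By (1), the quantity $w=\nu_+-\nu_-=d_+-d_-$ has a positive derivative in each difference $\chi_{s,+}-\chi_{s,-}$. It ranges over $[-w_0,w_0]$, where $w_0=\gamma\tanh R$. Let

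$$F=-(w+w_0/2)^2.$$

This function is smooth, constant in $\mu$ and concave in $\nu$.

At the corner of $X_R$ where $w=-w_0$, we have $\partial F/\partial w=w_0>0$. For small fixed $\tau$, both logit derivatives of $f$ are therefore positive there, and the corner is a fixed point of the exact iteration. Yet moving to the opposite corner gains $2w_0^2-O(\tau)$.

With sampled gradients, Lemma 1 and Markov's inequality bound the probability of leaving the corner within $2T$ steps by $O(T/M)$. Under the stated budgets, this tends to zero as $\epsilon\to0$. The theorem thus fails under separate convexity, which is why Definition 1 fixes the opponent's policy.
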